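# The Probability That a Three-Dimensional Matching Pursuit Is Chaotic

Claude

*Autonomous unpublished manuscript*

**Abstract**

Davis, Mallat and Avellaneda proved that the renormalized matching pursuit is chaotic for one dictionary of $\mathbf R^3$. We ask how likely this is for a dictionary of $K$ independent random unit vectors of $\mathbf R^3$ with a continuous positive density. As $K\to\infty$, with probability tending to one, one of two things happens. Either the pursuit is uniformly expanding and has a unique absolutely continuous invariant measure, which is mixing, or almost every signal ends up selecting just three dictionary vectors in cyclic order.

Both alternatives persist in the limit. For the uniform density, the limiting probability of chaos is $0.822$ to three decimals. For every continuous positive density it lies between $0.808$ and $0.824$, and the limit law of the number of attracting cycles has mean exactly $2/(3\pi)$.

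## 1 Introduction

A matching pursuit [7] approximates a vector by repeatedly subtracting from the residue its projection on the best correlated element, or atom, of a dictionary. In finite dimensions the error decays exponentially, at a rate governed by the successive directions of the residue.

Davis, Mallat and Avellaneda [1] treated this direction as the state of a dynamical system. They proved that the system is chaotic for three vectors of $\mathbf R^3$ at mutual angles of 60 degrees. On numerical evidence they described general pursuits as ergodic maps, whose invariant measure, the "dictionary noise," determines the asymptotic decay rate. Later work has bounded the error [2] [5] or modeled its decay statistically [8]. We know of no published result on how common the chaotic behavior is.

We ask this question in the dimension of their example. One expects a large random dictionary to be chaotic. With $K$ atoms, a typical step magnifies a small change in the direction of the residue by about $\sqrt K$. Nevertheless, between 17 and 20 percent of large random dictionaries have no dictionary noise beyond a finite set of directions. The cause is that a bounded number of triples of atoms are orthogonal to within $O(1/K)$. Such a triple can carry an attracting cycle, and once it does, almost every signal is eventually drawn into a cycle of this kind.

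Section 2 states the result. In section 3 we prove that nearly orthonormal triples are the only obstruction to expansion. In section 4 we analyze the pursuit near such a triple and count the attracting cycles. In section 5 we show that small arcs spread through the dictionary, and we derive the dichotomy from the theory of expanding interval maps [6] [3].

## 2 Matching Pursuits with Random Dictionaries

### 2.1 The Renormalized Map

Let $g_1,\dots,g_K$ be independent unit vectors of $\mathbf R^3$ with density $\rho$ with respect to the uniform probability on the sphere. We suppose throughout that $\rho$ is continuous and positive. Since signs play no role, we take $\rho$ even and work in the projective plane, where distances are angles.

Let $P_j$ be the orthogonal projection onto $g_j^\perp$. The pursuit replaces a residue $r$ by $P_jr$, where $j$ maximizes $|\langle r,g_j\rangle|$. The *cell* of $g_j$ is the closed convex set of directions for which $j$ is a maximizer.

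The directions in $g_i^\perp$ form a circle $L_i$ of length $\pi$. After one step the residue lies in the disjoint union $X$ of these circles. The renormalized pursuit $M:X\to X$ sends a unit vector $x\in L_i$ in the cell of $g_j$ to $y=P_jx/\|P_jx\|\in L_j$. Put
$$s=\|P_jx\|,\qquad c=|\langle g_i,g_j\rangle|,\qquad t=|\langle y,g_i\rangle| .$$
A linear map $B$ between planes acts on directions with derivative $|\det B|/\|Bx\|^2$, and $P_j:g_i^\perp\to g_j^\perp$ has determinant $\pm c$. Since $x\perp g_i$, we obtain
$$c\le s,\qquad t=\frac{c\sqrt{1-s^2}}{s},\qquad |M'(x)|=\frac c{s^2}. \tag{1}$$

Almost surely no two atoms are orthogonal and ties occur at only finitely many points of $X$. Then $M$ has finitely many branches, each the restriction of a projective bijection. The signals whose first residue lies in a given null subset of $X$ form a null set. Hence a statement about almost every point of $X$ holds for almost every signal.

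### 2.2 Chaos or Capture

**Definition 2.1** *The pursuit is* **chaotic** *if $\inf|(M^n)'|>1$ for some $n$, if $M$ has a unique absolutely continuous invariant probability $\mu$, and if the images under $M^n$ of any probability density of bounded variation converge exponentially in $L^1$ to the density of $\mu$.*

*A* **trap** *is an orbit of period three, free of ties, on which $|(M^3)'|<1$. The pursuit is* **captured** *if the renormalized residues of almost every signal converge to a trap.*

In the chaotic case, the points at which the averages of a bounded function fail to converge to its $\mu$-mean form an invariant $\mu$-null set. By the convergence of densities this set is Lebesgue null. Thus almost all signals have the same noise $\mu$ and the same decay rate $-\int\log s\,d\mu$, as proposed in [1]. In the captured case, almost every expansion eventually uses only three atoms. A triple of atoms carries at most two traps, one for each cyclic order.

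Let $\pi W(p,p')$ be the area of the union of two discs of radii $\sqrt p$ and $\sqrt{p'}$ whose boundaries cross at right angles. Let $(e_1,e_2,e_3)$ be a uniformly random orthonormal basis, and put $\rho_i=\rho(e_i)$. With indices taken modulo 3, we define
$$q=E\Big[\rho_1\rho_2\rho_3\int_{\mathbf R_+^3}\exp\Big(-\sum_{i}\rho_iW(p_i,p_{i-1})\Big)dp\Big],\qquad \theta=\frac{2-q}{3\pi}. \tag{2}$$

**Theorem 2.1** *Let $\rho$ be continuous and positive, and let $K\to\infty$.*

1. *With probability tending to one, the pursuit is chaotic if it has no trap and is captured otherwise.*
2. *The numbers of triples carrying one trap and two traps converge in law to independent Poisson variables with means $2(1-q)/(3\pi)$ and $q/(3\pi)$. Hence the pursuit is chaotic with probability tending to $e^{-\theta}$, and captured with probability tending to $1-e^{-\theta}$.*
3. *We always have $0<q<1/6$, so $0.808<e^{-\theta}<0.824$. For the uniform density, $0.8219<e^{-\theta}<0.8221$.*

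The limit law of the number of traps has mean $2/(3\pi)$, whatever the density. For uniform atoms, two or more traps coexist with limiting probability about $0.03$. The limiting behavior of the residue then depends on the signal.

### 2.3 Conventions

We put $\delta=K^{-1/2}$ and $\Delta=\delta\log K$. We write $a\lesssim b$ when $a\le C(\log K)^Cb$ for some $C$ depending only on $\rho$, and $a\approx b$ when $a\lesssim b\lesssim a$. Each exponent is chosen after those on which it depends. "With high probability" means with probability tending to one. Once an event has been shown to have high probability, we assume that it holds.

By union bounds, with high probability:

- every direction is within $\Delta$ of an atom;
- every ball of radius $\Delta$ contains $\lesssim1$ atoms;
- $|\langle g_i,g_j\rangle|\ge K^{-3}$ for all $i,j$.

In particular $s\le\Delta$ in (1), and an arc of length $\lesssim\delta$ is cut by the cells into $\lesssim1$ arcs.

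Let $y,y'$ be unit vectors with $|\langle y,y'\rangle|\le1/2$, and let $B$ be a ball of radius $r$. A random atom $g$ satisfies
$$\begin{aligned}
&P(|\langle g,y\rangle|\le\gamma)\le C\gamma,\qquad P(|\langle g,y\rangle|\le\gamma,\ g\in B)\le C\gamma r,\\
&P(|\langle g,y\rangle|\le\gamma,\ |\langle g,y'\rangle|\le\gamma')\le C\gamma\gamma'.
\end{aligned} \tag{3}$$

An *orbit* is a sequence $x_k\in L_{i_k}$ generated by the pursuit with ties broken in any way. A limit of orbits is therefore an orbit. We write $s_k,c_k,t_k$ for the quantities in (1) at the step from $x_{k-1}$ to $x_k$, and we put
$$D_k=c_k/s_k^2,\qquad \Lambda_n=D_1\cdots D_n .$$

## 3 Expansion of the Residues

A single step can contract by a factor of order $K$, because some pairs of atoms are very nearly orthogonal. We prove that only one configuration can prevent expansion for five steps.

**Definition 3.1** *A triple of atoms is* **critical** *if its three inner products are at most $4\Delta^2$ in absolute value.*

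Two consequences of (1) will be used repeatedly. If $i_{k+1}=i_{k-1}$, then $c_{k+1}=c_k$ and $t_k^2=1-s_{k+1}^2$, so
$$D_kD_{k+1}\ge \frac1{2\Delta^2}. \tag{4}$$
If $i_{k+1}=i_{k-2}$, then $x_k$ is within $\Delta$ of $g_{i_{k-2}}$. Hence $t_k\le c_{k-1}+\Delta\le2\Delta$, and
$$c_k\le2\Delta t_k\le4\Delta^2. \tag{5}$$
In particular every trap is carried by a critical triple.

**Proposition 3.1** *Let $R=K^{1/100}$. With high probability, every orbit with $\Lambda_1,\dots,\Lambda_5\le R$ satisfies $(i_3,i_4,i_5)=(i_0,i_1,i_2)$, and these three atoms form a critical triple.*

Proof: We first show that such an orbit is nearly determined by its atoms. Write $x_1=\alpha v+\beta v'$, where $(v,v')$ is an orthonormal basis of $g_{i_1}^\perp$ with $v\perp g_{i_0}$. By (1), $|\beta|\le2t_1\le2\Delta D_1$.

Let $B=P_{i_k}\cdots P_{i_2}$ act on $g_{i_1}^\perp$, so that $|\det B|/\|Bx_1\|^2=\Lambda_k/D_1$. The sines of the angles from $x_k$ to $Bv$ and to $Bv'$ are
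$$\frac{|\beta|\,|\det B|}{\|Bx_1\|\,\|Bv\|}\qquad\text{and}\qquad\frac{|\alpha|\,|\det B|}{\|Bx_1\|\,\|Bv'\|}.$$
One of $\|Bv\|$ and $|\beta|\|Bv'\|$ is at least $\|Bx_1\|/2$, so one of these sines is at most $4\Delta\Lambda_k$. Hence, for $1\le k\le4$, the atom $g_{i_{k+1}}$ lies in one of two balls of radius $6R\Delta$ determined by $g_{i_0},\dots,g_{i_k}$.

We now count sequences of indices, exposing the atoms in order of first appearance. Let $\gamma_k$ be the power of two with $\gamma_k/2<c_k\le\gamma_k$. There are $\lesssim1$ possible sequences $(\gamma_k)$, so we may fix one. It satisfies
$$\gamma_k\lesssim\delta,\qquad\gamma_1\cdots\gamma_m\lesssim R\delta^{2m}\quad(m\le5).$$
By (3), the atom $g_{i_1}$ meets its constraint with probability $\lesssim\gamma_1$. A new atom at a step $k\ge2$ meets its constraints with probability $\lesssim R\delta\gamma_k$. We exclude each configuration whose expected number tends to zero.

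*The first three atoms.* We have $|\langle g_{i_0},g_{i_2}\rangle|\le t_1+\Delta\le2R\Delta$, so $i_0,i_1,i_2$ are distinct. The expected number of such beginnings with $c_1c_2<\delta^{11/2}$ is $\lesssim K^3R\delta^{13/2}=R\delta^{1/2}$. We may thus suppose that
$$c_1c_2\ge\delta^{11/2}. \tag{6}$$
Then $\Lambda_2\gtrsim\delta^{3/2}$, and (4) shows that $i_4\ne i_2$.

*The case $i_3=i_1$.* By (4), $c_1\lesssim R\delta^4$ and $c_1c_4\lesssim R\delta^6$. If $i_4=i_0$, then $t_3\le3R\Delta$, so $c_2=c_3\lesssim R\delta^2$, contrary to (6). If $i_4$ is new, the expected number is
$$\lesssim K^4\gamma_1(R\delta\gamma_2)(R\delta\gamma_4)\lesssim R^3\delta .$$

*The case where $i_3$ is new.* If $i_4$ is also new, the expected number is $\lesssim K^5(R\delta)^3\gamma_1\gamma_2\gamma_3\gamma_4\lesssim R^4\delta$. If $i_4\in\{i_0,i_1\}$, then $g_{i_2}$ and $g_{i_4}$ are nearly orthogonal, and we apply the last bound of (3) to $g_{i_3}$. The expected number is $\lesssim K^4\gamma_1(R\delta\gamma_2)\gamma_3\gamma_4\lesssim R^2\delta$.

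*The case $i_3=i_0$.* The first three atoms meet their constraints with probability $\lesssim\gamma_1\gamma_2\gamma_3$. If $i_4$ is new, the expected number is $\lesssim K^4\gamma_1\gamma_2\gamma_3(R\delta\gamma_4)\lesssim R^2\delta$. Thus $i_4=i_1$, and (5) gives $c_2,c_3\le4\Delta^2$.

The expected number of triples with $c_1c_2c_3<\delta^{13/2}$ is $\lesssim\delta^{1/2}$. Excluding them, we have $\Lambda_3\gtrsim\delta^{1/2}$ and $c_4=c_1\gtrsim\delta^{5/2}$. Now (4) rules out $i_5=i_0$. If $i_5$ is new, then $\gamma_1\gamma_2\gamma_3\gamma_5\lesssim R\delta^{15/2}$, and the expected number is $\lesssim R^2\delta^{1/2}$.

Only $i_5=i_2$ remains, and the triple is then critical by (5). □

## 4 Nearly Orthonormal Triples

Near a critical triple the pursuit is almost neutral. We compute its return map, show that an orbit which leaves the triple is strongly expanded, and count the triples that carry traps.

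### 4.1 The Return Map

**Lemma 4.1** *Fix $A>0$. With high probability, every critical triple has inner products $\approx\delta^2$ in absolute value. Moreover, any other atom within $\delta(\log K)^A$ of one of its members has inner products $\gtrsim\delta$ in absolute value with the other two, and belongs to no critical triple.*

Proof: By (3), the expected number of critical triples is $O(K^3\Delta^6)=O(\log^6K)$. The expected number with an inner product below $\delta^2/\log^5K$ is $O(1/\log K)$. So is the expected number with a neighbor as above having an inner product below $\delta(\log K)^{-A-7}$.

Now consider pairs of critical triples. Those that share one atom, share two atoms, or are disjoint with two members within $\delta(\log K)^A$ have expected numbers $\lesssim K^5\delta^{12}$, $K^4\delta^{10}$ and $K^6\delta^{14}$. Each of these equals $\delta^2$. □

Label a critical triple $g_1,g_2,g_3$, with indices modulo 3, and put
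$$a=\langle g_1,g_2\rangle,\qquad b=\langle g_2,g_3\rangle,\qquad c=\langle g_3,g_1\rangle .$$
On $L_k$ we use the coordinate $u=\langle x,g_{k+2}\rangle/\langle x,g_{k+1}\rangle$. Near $g_{k+1}$ it measures arc length up to a factor $1+o(1)$. Starting on $L_3$ and projecting successively along $g_1,g_2,g_3$, we obtain
$$u_1=\frac c{a-u_0},\qquad u_2=\frac a{b-u_1},\qquad u_3=\frac b{c-u_2}. \tag{7}$$
Each of these maps has derivative $\approx1$ where $|u|\approx\delta$.

The return map $\Phi:u_0\mapsto u_3$ is a Gauss–Seidel sweep for the Gram matrix of the triple. Its matrix is
$$\begin{pmatrix}b^2&b(c-ab)\\ bc-a&a^2+c^2-abc\end{pmatrix},$$
with trace $T=a^2+b^2+c^2-abc\approx\delta^4$ and determinant $D=abc$, where $|D|\approx\delta^6$. Its fixed points are the roots of
$$Q(u)=(a-bc)u^2+(b^2-a^2-c^2+abc)u+b(c-ab).$$
The discriminant of $Q$ is $T^2-4D$, and its roots satisfy
$$u^2=-(1+o(1))\,bc/a. \tag{8}$$

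If $D>0$, the roots are not real and $\Phi$ is conjugate to a rotation. If $D<0$, the eigenvalues are real, and their absolute values differ because $T\neq0$. One fixed point is then repelling, and the other attracts all remaining points of $L_3$. Its cycle under (7) is a trap exactly when no other atom interferes.

Like every projective map, $\Phi$ satisfies $\Phi'(u)=Q(\Phi u)/Q(u)$. It therefore preserves the length element
$$dz=|T^2-4D|^{1/2}\,\frac{du}{|Q(u)|}\approx\frac{\delta^3\,du}{|Q(u)|}.$$
In the coordinate $z$, the set $L_3$ becomes a circle of length $2\pi$ if $D>0$, and two lines if $D<0$ and the fixed points are removed. The eigenvalues $(T\pm\sqrt{T^2-4D})/2$ show that $\Phi^2$ is a translation by
$$\tau=(2+o(1))\,T/\sqrt{|D|}\approx\delta .$$

### 4.2 Leaving a Triple

**Lemma 4.2** *With high probability the following holds for every labeled critical triple.*

1. *An orbit whose indices begin $3,1,2,3,1,2$ either converges to a trap or has $\Lambda_n>2$ for some $n$.*
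2. *Let $J\subset L_3$ be an arc all of whose points have this beginning. Either $J$ contains an arc attracted by a trap, or some $M^n(J)$ contains an arc of length $\gtrsim\min(|J|/\delta,\delta)$ on a circle $L_j$ whose atom belongs to no critical triple.*

Proof: Let $V_k$ be the arc of $L_k$ that lies in the cell of $g_{k+1}$. When $D<0$, the two cycles of (7) depend only on the triple. If a point of one of them is within $\epsilon$ of an endpoint of $V_k$, then another atom lies in a prescribed annulus of radius $\lesssim\delta$ and width $4\epsilon$. Hence, with high probability, all these cycle points are at distance $\gtrsim\delta$ from the endpoints.

Consider an orbit with the given beginning. Let $e\ge5$ be its exit time, the first $k$ such that $x_k$ does not select $g_{k+1}$. For $k<e$ we have $|u_k|\le2\Delta$. By (7) it follows that $|u_k|\gtrsim\delta$ for all $k\le e$, and then that $|u_e|\lesssim\delta$. These bounds do not depend on $e$.

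Suppose that $e=\infty$. If $D>0$, the arc $|u|>2\Delta$ has $z$-length $\gtrsim1$, which is much larger than $\tau$. The iterates of $\Phi^2$ reach it within one revolution, a contradiction. Hence $D<0$. Either the orbit is the repelling cycle, and $\Lambda_{3n}\to\infty$, or it converges to the attracting cycle. In the latter case the cycle lies in the arcs $V_k$, hence in their interiors, and is a trap.

Suppose that $e<\infty$, and let $n=\lfloor e/3\rfloor\ge1$. We claim that
$$|Q(u_{3n})|\gtrsim\delta^4. \tag{9}$$
For $D>0$ this holds at every real point. For $D<0$ it can fail only if $u_{3n}$ is within $\delta/\ell$ of a fixed point, where $\ell$ is as high a power of $\log K$ as we wish. The points $x_{3n-3},\dots,x_{3n+2}$ are then closer to the corresponding cycle than the endpoints of the $V_k$ are. The first three points lie in the $V_k$, so the last three lie in their interiors. This contradicts the definition of $e$ and proves (9).

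Since $|Q(u_0)|\lesssim\delta^4$, we obtain $\Lambda_e\gtrsim1$. The atom $g_j$ selected by $x_e$ is at distance $\lesssim\delta$ from $g_{e+1}$. By Lemma 4.1 it belongs to no critical triple, and $c_{e+1}\gtrsim\delta$. Thus $D_{e+1}\gtrsim1/\delta$, which proves the first assertion.

For the second, note that $J$ has $z$-length $\gtrsim|J|/\delta$. Replace it by a subarc without fixed points whose $z$-length is at most $\tau/2$ and is $\gtrsim\min(|J|/\delta,\delta)$. The arcs $\Phi^{2m}(J)$ are then disjoint, for all $m$ if $D<0$, and until all points have exited if $D>0$.

The moment of exit during six steps from $L_3$ is determined by six arcs, which are pullbacks of the $V_k$. Each of their twelve endpoints lies in at most one of the arcs $\Phi^{2m}(J)$. Hence $e$ is constant on a subarc $J'$ with at least $1/13$ of the $z$-length of $J$.

If $e=\infty$, then $J'$ is attracted by a trap. Otherwise (9) gives $|M^e(J')|\gtrsim\min(|J|,\delta^2)$. This arc meets $\lesssim1$ cells, and the next step expands its longest piece by $\gtrsim1/\delta$. □

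### 4.3 The Number of Traps

We now prove the Poisson limit in part 2 of Theorem 2.1, and part 3.

Proof: Only critical triples with $abc<0$ and $|a|,|b|,|c|\approx\delta^2$ need be counted. Put
$$p_1=\frac K2\Big|\frac{bc}a\Big|,\qquad p_2=\frac K2\Big|\frac{ca}b\Big|,\qquad p_3=\frac K2\Big|\frac{ab}c\Big| .$$
Consider the cyclic order $1,2,3$. By (7) and (8), the point of the attracting cycle near $g_i$ is asymptotically at distance $(2p_i/K)^{1/2}$ from $g_i$, in the direction $\pm g_{i+1}$. For the reverse order the distance is $(2p_{i-1}/K)^{1/2}$ and the direction is $\pm g_{i-1}$.

A cycle is a trap exactly when the three discs centered at its points and passing through the $g_i$ contain no other atom. The two discs at $g_i$ are asymptotically orthogonal, and the projective plane has area $2\pi$. Write $\rho_i=\rho(g_i)$. The probabilities that the first order, the second order, and both orders give traps tend respectively to
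$$e^{-\sum\rho_ip_i},\qquad e^{-\sum\rho_ip_{i-1}},\qquad e^{-\sum\rho_iW(p_i,p_{i-1})}. \tag{10}$$

For uniform atoms, $(a,b,c)$ has density $\frac12\cdot\frac1{2\pi}$ at the origin, and the limiting frame is uniform. There are asymptotically $K^3/6$ triples, and four sign patterns have $abc<0$. The map $K(|a|,|b|,|c|)\mapsto p$ is a bijection of the open positive octant with constant Jacobian $1/2$. The limiting intensity of triples, with respect to the uniform law of the frame, is therefore
$$\frac16\cdot\frac1{4\pi}\cdot4\cdot2\;\rho_1\rho_2\rho_3\,dp=\frac{\rho_1\rho_2\rho_3}{3\pi}\,dp. \tag{11}$$
Against (11), each of the first two expressions in (10) integrates to $1/(3\pi)$, because the density cancels. The third integrates to $q/(3\pi)$. This gives the stated means.

For the convergence in law we use factorial moments [4]. First restrict $K|a|,K|b|,K|c|$ to a fixed interval $[1/B,B]$. Disjoint triples have disjoint discs outside a fraction $o(1)$ of their positions. The probabilities that these discs are empty then factor asymptotically, by inclusion and exclusion.

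Families of overlapping triples contribute $O(1/K)$. To see this, list two overlapping triples first. By (3), a triple that adds one or two new atoms contributes a factor $O(1/K)$, and any other triple contributes $O(1)$. The joint factorial moments thus converge to those of independent Poisson variables.

Finally, a triple carries a trap with probability at most $2e^{-\kappa\sum p_i}$ for some constant $\kappa>0$. This is integrable in $p$, so the expected number of omitted traps tends to zero as $B\to\infty$, uniformly for large $K$.

It remains to estimate $q$. For $p=r\cos^2\phi$ and $p'=r\sin^2\phi$, elementary geometry gives
$$W(p,p')=r\Big(1-\frac{\omega(\phi)}\pi\Big),\qquad\omega(\phi)=\phi\cos^2\phi+\Big(\frac\pi2-\phi\Big)\sin^2\phi-\sin\phi\cos\phi .$$
Since $\omega'(\phi)=(\pi/2-2\phi)\sin2\phi$, we have $0\le\omega\le\pi/4-1/2$. Thus $W\ge\sigma(p+p')$, where $\sigma=(3\pi+2)/(4\pi)$, and
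$$0<q\le\sigma^{-3}E\frac{\rho_1\rho_2\rho_3}{(\rho_1+\rho_2)(\rho_2+\rho_3)(\rho_3+\rho_1)}\le\frac1{8\sigma^3}<\frac16 .$$

For $\rho=1$, homogeneity gives $q=E[S^{-3}]$, where $S=\sum W(p_i,p_{i-1})$ and $p$ is uniform on the simplex $\sum p_i=1$. In each term, $r$ has mean $2/3$ and is independent of $\sin^2\phi$, which is uniform. An integration by parts gives $\int_0^{\pi/2}\omega(\phi)\sin2\phi\,d\phi=\pi/16$, so $E[S]=15/8$.

Jensen's inequality now gives $q\ge(8/15)^3>0.1517$. Bounding $S^{-3}$ by its chord on $[2\sigma,2]$ gives $q<0.1535$. The bounds on $e^{-\theta}$ follow from (2). □

## 5 Invariant Measure

Expansion alone would allow several invariant measures, or an invariant measure coexisting with a trap. We exclude both by showing that the images of an arc cover a large fixed part of $X$ unless they meet the basin of a trap.

### 5.1 Growth of Arcs

Call an atom *isolated* if no other atom is within $3\delta$ of it. Let $Y$ be the union of the circles $L_k$ of the isolated atoms. Put
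$$w=\delta(\log K)^{-A},\qquad h=\delta(\log K)^{2A+2}.$$
We choose $A\ge1$ so large that each point of a trap is at distance at least $10w$ from the atom it selects. This is possible by (8).

With high probability the following holds.

(H) *Every great circle arc of length $h$ has an isolated atom within $w$ of its middle third.*

Indeed, center a constant multiple of $h/\delta$ disjoint discs of radius $4\delta$ on the middle quarter of a fixed arc. Replace the atoms by a Poisson process with the same mean. With probability at least a constant times $(w/\delta)^2$, a given disc contains exactly one point, and that point is within $w/2$ of its center. All the discs fail with probability at most $e^{-\kappa\log^2K}$, for some $\kappa>0$. Conditioning on having $K$ points costs a factor $O(\sqrt K)$. A union bound over a net of arcs of polynomial size gives (H).

**Lemma 5.1** *If $J\subset X$ is an arc of length $h$, then $M^n(J)\supset Y$ for all $n\ge20$. If there is a trap, then $Y$ contains an arc attracted by it.*

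Proof: Suppose that $g_j$ is isolated and $|\langle g_i,g_j\rangle|\le2w$. By (1), any $y\in L_j$ with $|\langle y,g_i\rangle|\ge1/10$ is the projection of a point $x\in L_i$ within $21w$ of $g_j$. Since $g_j$ is isolated, $M(x)=y$.

Let $J\subset L_{j_0}$, and let $y\in L_k$ with $g_k$ isolated. We seek isolated atoms with indices $j_1,\dots,j_{20}=k$ such that $g_{j_1}$ is within $w$ of the middle third of $J$ and
$$|\langle g_{j_{m-1}},g_{j_m}\rangle|\le2w,\qquad|\langle g_{j_{m-1}},g_{j_{m+1}}\rangle|\ge\tfrac15,\qquad|\langle y,g_{j_{19}}\rangle|\ge\tfrac1{10}. \tag{12}$$
Pulling $y$ back twenty times then shows that $y\in M^{20}(J)$.

Let $v_0=g_{j_0}$, and let $v_1$ be the midpoint of $J$. Let $v_{19}=y$, and obtain $v_{18}$ by rotating $g_k$ about $y$ through the angle $w/h$. We can join these two orthonormal pairs by a sequence in which each $v_{m+1}$ is $v_{m-1}$ rotated about $v_m$ through at most $\pi/3$. It suffices to split each of three Euler rotations into three parts, separated by trivial rotations.

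Using (H) repeatedly, choose $g_{j_1},\dots,g_{j_{18}}$ isolated, with $g_{j_m}$ within $w$ of $L_{j_{m-1}}$ and within $O(h)$ of $v_m$. For $g_{j_1}$ we use the arc $J$ itself.

The circles $L_{j_{18}}$ and $L_k$ cross at an angle at most $2w/h$, at a point within $O(h^2/w)=o(1)$ of $y$. The arc of $L_k$ of length $h$ centered there stays within $w$ of $L_{j_{18}}$. Applying (H) to this arc gives $g_{j_{19}}$, and (12) holds.

The first paragraph and (H) also show that $M(J)$ contains an arc of length $h$. The inclusion for all $n\ge20$ follows by induction.

Now let $x$ be a point of a trap, and let $g$ be the atom it selects. Every interior point of the segment from $x$ to $g$ selects $g$ without a tie, and is projected onto the same point as $x$. Let $m$ be the midpoint of this segment. Apply (H) to the arc of $m^\perp$ centered at the tangent direction of the segment at $m$. We obtain an isolated atom whose circle crosses the segment within $3w$ of $m$. A neighborhood of the crossing point in that circle is attracted by the trap. □

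The next proof follows the longest piece of an arc, a device familiar from Lorenz maps [9].

**Lemma 5.2** *Let $J\subset X$ be any arc. Either some $M^n(J)$ contains an arc attracted by a trap, or $M^n(J)\supset Y$ for all large $n$.*

Proof: Suppose that neither holds. Let $m$ be the supremum of the lengths of arcs contained in some $M^n(J)$. By Lemma 5.1, $0<m\le h$.

Let $I$ be any such arc. For $k=1,\dots,5$ in turn, cut $I$ according to the $k$th selected atom and according to whether $\Lambda_k>R$, and keep the longest piece. The image of the current piece has length at most $h$, so the first cut makes $\lesssim1$ pieces. The second makes at most three from each, because $M^k$ is projective there. The pieces we keep thus have length $\gtrsim|I|$.

By Proposition 3.1 there are two possibilities. Either some image of $I$ contains an arc of length $\gtrsim R|I|$, or $I$ has a subarc of length $\gtrsim|I|$ to which part 2 of Lemma 4.2 applies.

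Take $|I|\ge m/2$. The first possibility contradicts the definition of $m$. Lemma 4.2 therefore gives an arc $I'$ in an image of $J$ with
$$|I'|\gtrsim\min(m/\delta,\delta)\gtrsim m,$$
on a circle whose atom belongs to no critical triple. For $I'$ the second possibility is excluded. We obtain an arc of length $\gtrsim Rm$, which exceeds $m$ for large $K$. This is a contradiction. □

### 5.2 The Dichotomy

We use the following results. Consider an interval map with finitely many branches, each $C^2$ with nonzero derivative on the closure of its domain. Suppose that the derivative of some iterate has absolute value bounded below by a constant greater than one. Let $\mathcal L$ be the action of the map on densities.

- For every $\varphi\in L^1$, the Cesàro averages of $\mathcal L^n\varphi$ converge in $L^1$ to a fixed function of bounded variation [6].
- On functions of bounded variation, $\mathcal L$ is quasi-compact with spectral radius one. Its eigenvalues of modulus one are semisimple and are roots of unity [3].

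Cutting the circles of $X$ and placing them end to end makes $M$ an interval map.

Proof of part 1 of Theorem 2.1: Let $U$ be a union of small open arcs around the points of the traps, contained in their basins. If there is no trap, $U$ is empty.

We claim that for some $n_1$, every orbit that avoids $U$ for $n_1$ steps has $\Lambda_k>2$ for some $k\le n_1$. Otherwise, by compactness, an infinite orbit avoids $U$ and has $\Lambda_k\le2$ for all $k$. Proposition 3.1 and Lemma 4.2 force this orbit to converge to a trap, which is impossible. Since $|M'|$ is bounded below, there is $\kappa\in(0,1)$, depending on the dictionary, such that
$$\Lambda_n\ge\kappa\,2^{n/n_1}\quad\text{whenever }x_0,\dots,x_{n-1}\notin U. \tag{13}$$

Suppose that there is no trap. Then (13) holds for all orbits, and the results above apply to $M$. Let $\varphi\ge0$ be a nonzero function of bounded variation fixed by some power $\mathcal L^p$. It is positive on an arc $J$, hence almost everywhere on each $M^{pn}(J)$. By Lemma 5.2 it is positive almost everywhere on $Y$.

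If the fixed space of $\mathcal L^p$ had dimension at least two, it would contain a nonzero real function of integral zero. The positive and negative parts of this function would also be fixed. Both would be positive almost everywhere on $Y$, which is impossible. Hence $1$ is the only eigenvalue of modulus one, and it is simple. This gives the unique invariant density and the exponential convergence, so the pursuit is chaotic.

Suppose that there is a trap. Let $Z$ be the set of points that never enter $U$. Redefine $M$ on $U$ as a piecewise affine map of slope $2/\kappa$. By (13), the $n$th iterate of the new map has derivative at least $\kappa2^{n/n_1}$ in absolute value. The new map agrees with $M$ on $Z$ and sends $Z$ into itself.

Assume that $Z$ has positive measure. By [6], the averaged images of its indicator converge to a nonzero function of bounded variation that vanishes almost everywhere off $Z$. Hence $Z$ contains an arc $J$ up to a null set, and likewise contains every $M^n(J)$. But Lemmas 5.1 and 5.2 show that some $M^n(J)$ contains an arc attracted by a trap. Thus $Z$ is null, and the pursuit is captured. □

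## 6 Conclusion

For large random dictionaries of $\mathbf R^3$, the description of the residue as an ergodic noise with a density is correct about four times in five. In the remaining cases almost every expansion ends by repeating three nearly orthogonal atoms. Changing the continuous positive density from which the atoms are drawn moves the limiting proportions by less than two percentage points.

With high probability, the long-term behavior is decided by a finite local test. One lists the nearly orthonormal triples whose inner products have a negative product, and checks for each cyclic order whether three small discs are empty. The proof gives no estimate of the time a signal takes to be captured, or of the mixing rate in the chaotic case.

## References

[1] G. Davis, S. Mallat, and M. Avellaneda, "Adaptive greedy approximations," *Constructive Approximation*, Vol. 13, 57-98, 1997. Also circulated as "Adaptive nonlinear approximations."

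[2] R. Gribonval and P. Vandergheynst, "On the exponential convergence of matching pursuits in quasi-incoherent dictionaries," *IEEE Trans. Info. Theory*, Vol. 52, 255-261, 2006.

[3] F. Hofbauer and G. Keller, "Ergodic properties of invariant measures for piecewise monotonic transformations," *Mathematische Zeitschrift*, Vol. 180, 119-140, 1982.

[4] S. Janson, T. Łuczak, and A. Ruciński, *Random Graphs*, Wiley, New York, 2000.

[5] J. M. Klusowski and J. W. Siegel, "Sharp convergence rates for matching pursuit," *IEEE Trans. Info. Theory*, Vol. 71, 5556-5569, 2025.

[6] A. Lasota and J. A. Yorke, "On the existence of invariant measures for piecewise monotonic transformations," *Trans. Amer. Math. Soc.*, Vol. 186, 481-488, 1973.

[7] S. Mallat and Z. Zhang, "Matching pursuits with time-frequency dictionaries," *IEEE Trans. on Signal Processing*, Vol. 41, 3397-3415, 1993.

[8] M. Moussallam, L. Daudet, and G. Richard, "Matching pursuits with random sequential subdictionaries," arXiv:1107.2509, 2011.

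[9] R. F. Williams, "The structure of Lorenz attractors," *Publications Mathématiques de l'IHÉS*, Vol. 50, 73-99, 1979.
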